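\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\allowdisplaybreaks

\title{\bf One processor is asymptotically enough:\\
the oracle complexity of common fixed points\\
of nonexpansive mappings in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that $N$ nonexpansive mappings $T_i$ of a Hilbert space have a common fixed point
within distance $R$ of the starting point. We determine the asymptotic cost of finding $z$ with
$\max_i\|z-T_iz\|\le\eps$, when only evaluations of the mappings are counted. For $0<\delta\le1$, a
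deterministic sequential hybrid method needs at most $(1+\delta)R^2/\eps^2+M$ evaluations in total.
Here $M$ is independent of $R$ and $\eps$, but exponential in a power of $N/\delta$. If $N\ge2$ and the
space is infinite-dimensional, every parallel method, even a randomized one, needs at least
$R^2/\eps^2-1$ rounds in the worst case. In such spaces, therefore, for fixed $N\ge 2$ the optimal
speed-up on any number $p$ of processors tends to $1$ as $\eps\to0$. For continuous quasi-nonexpansive
mappings it tends instead to $p$, whenever $p$ divides $N$. The upper bound also covers mixed systems of
inverse strongly monotone variational inequalities, monotone equilibrium problems and nonexpansive
fixed point problems.
\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $T_1,\dots,T_N:H\to H$ be nonexpansive mappings whose set $F$ of
common fixed points is nonempty. Given $x_0\in H$ and $\eps>0$, we look for an \emph{$\eps$-solution},
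that is, a point $z$ with
\begin{equation}\label{eq:problem}
\|z-T_iz\|\le\eps,\qquad i=1,\dots,N.
\end{equation}
Systems of variational inequalities and equilibrium problems can be put in this form
(Corollary~\ref{cor:mixed}). We write $\Pi_D$ for the metric projection onto $D$ and $B[x,\rho]$ for a
closed ball.

In 2008, Takahashi, Takeuchi and Kubota \cite{TTK} introduced the shrinking projection method. Anh and
Chung \cite{AC} designed a hybrid method which evaluates all the mappings in parallel and retains the
value farthest from the current iterate. Anh and Hieu \cite{AH} used both devices for mixed systems of
variational inequalities, equilibrium problems and fixed point problems in $2$-uniformly convex,
uniformly smooth Banach spaces. For problem \eqref{eq:problem}, the simplest form of their scheme is
\begin{equation}\label{eq:AH}
\left\{\begin{array}{l}
C_0=H,\qquad i_n=\arg\max_{1\le i\le N}\|T_ix_n-x_n\|,\\
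C_{n+1}=\{v\in C_n:\|T_{i_n}x_n-v\|\le\|x_n-v\|\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,\quad n\ge0.
\end{array}\right.
\end{equation}
They proved strong convergence to $\Pi_Fx_0$, and at small tolerances they measured a speed-up close
to $2$ on two processors. That figure compares two executions of one scheme. It leaves open how much
faster the \emph{best} parallel method is than the \emph{best} sequential one.

We study this question in the oracle model \cite{NY}. In each round, a method with $p$ processors chooses
at most $p$ pairs $(i,y)$, depending on earlier answers, and receives the values $T_iy$. All other
computation is free. Let $n_p(\eps)$ be the least number of rounds in which a deterministic method can
guarantee \eqref{eq:problem} for every family with $\operatorname{dist}(x_0,F)\le R$. The \emph{optimal
speed-up} is $S_p(\eps)=n_1(\eps)/n_p(\eps)$. For one mapping, the sequential complexity is known from the
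work of Lieder and of Park and Ryu.

\begin{theorem}[\cite{L,PR}]
Let $T$ be nonexpansive, with a fixed point in $B[x_0,R]$. The Halpern iterates
$x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$ satisfy $\|x_n-Tx_n\|\le2R/(n+1)$. In sufficiently high
dimension, no deterministic method has a better guarantee after $n$ evaluations.
\end{theorem}

For several operators, Cai, Alacaoglu and Diakonikolas \cite{CAD} and Zhou \cite{Z} studied the cost of
making the residual of their \emph{mean} small. This is a weaker goal than \eqref{eq:problem}, since the
individual residuals may cancel. Woodworth and Srebro \cite{WS} and Carmon, Jambulapati, Jin and Sidford
\cite{CJJS} treated sums and maxima of convex functions, whereas $\|z-T_iz\|$ need not be convex in $z$.
Scheme \eqref{eq:AH} solves \eqref{eq:problem} with at most $N(4R^2/\eps^2+1)$ evaluations. We know of no
earlier bound for \eqref{eq:problem} whose leading term is independent of $N$.

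Our main result gives such a bound, with the exact constant.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. If $H$ is infinite-dimensional, $N\ge2$,
$p\ge1$ and $0<\delta\le1$, then
\[
\frac{R^2}{\eps^2}-1\ \le\ n_p(\eps)\ \le\ n_1(\eps)\ \le\
(1+\delta)\frac{R^2}{\eps^2}+\exp\big((2N/\delta)^c\big).
\]
Consequently, for fixed $N$ and $R$, we have $n_p(\eps)\sim R^2/\eps^2$ and $S_p(\eps)\to1$ as $\eps\to0$,
uniformly in $p$.
\end{theorem}

Thus, to leading order, $N$ mappings on one processor cost exactly as much as two mappings on arbitrarily
many processors. The statement is asymptotic. Its additive term is very large, and we make no claim about
running times at practical tolerances.

The upper bound is attained by a shrinking projection method. Each evaluation $T_iy$ yields a \emph{cut}
$\{v:\|T_iy-v\|\le\|y-v\|\}$, which contains $F$. To \emph{resolve} a set $W$ means either to find an
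$\eps$-solution or to collect cuts whose intersection misses $W$.

\medskip\noindent{\bf Method A} (outer iteration, with a fixed radius $\rho$)
\begin{equation}\label{eq:A}
\left\{\begin{array}{l}
C_0=H,\\
\text{resolve } B[x_n,\rho],\text{ and stop if an $\eps$-solution is found},\\
C_{n+1}=\{v\in C_n: v\text{ lies in all the new cuts}\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,\quad n\ge0.
\end{array}\right.
\end{equation}
Sets are resolved recursively, by means of finite runs of the following iteration.

\medskip\noindent{\bf Method B} (inner iteration on a closed convex set $D$, started from $x\in D$)
\begin{equation}\label{eq:B}
\left\{\begin{array}{l}
\widetilde D=(1-\gamma)z+\gamma D,\qquad y_1=(1-\gamma)z+\gamma x,\\
y_{t+1}=\Pi_{\widetilde D}\big((1-\alpha_t)y_t+\alpha_t(T_{i_t}y_t+z-a_{i_t})\big),\quad t\ge1.
\end{array}\right.
\end{equation}
Here $\gamma$ is small, $z$ is the current candidate for a solution, and $a_i$ is an average of earlier
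values of $T_i$.

A run of Method B controls a weighted mean of $N$ error bounds, the weights being essentially the
frequencies of the indices. To control the largest error, the weights must be adapted to the errors. The
difficulty is that the error bounds depend on the unknown position of the solution. We therefore first
pass to a set of positions on which they are almost constant. After a run, each surviving position is
either so far from $x$ that the distance pays for the run, or has a smaller potential and can be treated
recursively at a smaller scale. The gains from different scales add up with an arbitrarily small loss.

Several ingredients are classical. The averaging of nonexpansiveness inequalities is familiar from
Baillon's ergodic theorem \cite{Ba} and from the transportation formula for monotone operators \cite{BSS}.
Choosing weights as the gradient of a potential comes from approachability and multiplicative weights
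\cite{Bl,AHK}. The shift $z-a_i$ resembles the corrections used in variance reduction \cite{JZ}. The lower
bounds use resisting oracles \cite{NY}, random rotations \cite{WS} and a variant of the shift operator of
\cite{PR}.

Section 2 contains the auxiliary facts, and Section 3 proves the upper bound. Section 4 shows that the
answer changes completely for quasi-nonexpansive mappings, which are also admitted in \cite{AH}. The
example in Section 5 gives the lower bound of Theorem~\ref{thm:main}.

\section{Preliminaries}

We refer to \cite{BC} for standard facts on convexity and nonexpansive mappings. We write
$s_+=\max\{s,0\}$ and use the identity
\begin{equation}\label{eq:id}
\|(1-\alpha)a+\alpha b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha(1-\alpha)\|a-b\|^2 .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $h=Q+f$, where $f:H\to\mathbb R$ is continuous and convex, and $Q$ is a continuous quadratic form with
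$Q(u)\ge\|u\|^2$. On a nonempty closed convex set $D$, the function $h$ has a unique minimizer $x$, and
$h(u)\ge h(x)+Q(u-x)$ for all $u\in D$.
\end{lemma}
\begin{proof}
Existence and uniqueness follow from strong convexity. For $0<s<1$,
\[
h(x)\le h((1-s)x+su)\le(1-s)h(x)+sh(u)-s(1-s)Q(u-x).
\]
Subtract $h(x)$, divide by $s$ and let $s\to0$.
\end{proof}

\begin{definition}
A \emph{record} of a nonexpansive mapping $T$ is a pair $(a,\varphi)$, where $a\in H$ and $\varphi$ is a
continuous affine function on $H$, such that
\begin{equation}\label{eq:record}
\|Tv-a\|^2\le\|v-a\|^2+\varphi(v)\qquad\forall v\in H.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:record}
For every $y\in H$, the pair $\big(Ty,\ \|y-\cdot\|^2-\|Ty-\cdot\|^2\big)$ is a record of $T$. Convex
combinations of records of $T$ are records of $T$.
\end{lemma}
\begin{proof}
For this pair, \eqref{eq:record} reads $\|Tv-Ty\|^2\le\|v-y\|^2$. After $\|a\|^2$ is cancelled,
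\eqref{eq:record} is an affine inequality in $(a,\varphi)$.
\end{proof}

Fix $\gamma\in(0,1/10]$. Given a record $(a_i,\varphi_i)$ of each $T_i$, put
\begin{align}
V_i(z,u)&=\frac1\gamma\Big(\varphi_i\big((1-\gamma)z+\gamma u\big)+\|z-a_i\|^2\Big)\notag\\
&=\frac{1-\gamma}{\gamma}\Big(\varphi_i(z)+\|z-a_i\|^2\Big)+\|z-a_i\|^2+\varphi_i(u).\label{eq:V}
\end{align}

\begin{lemma}\label{lem:res}
If $\varphi_i(u)\ge0$, then the three summands in \eqref{eq:V} are nonnegative and
\[
(1-\gamma)\|z-T_iz\|^2\le V_i(z,u)\qquad\forall z\in H.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:record}, the first summand is at least $\frac{1-\gamma}\gamma\|T_iz-a_i\|^2$. Moreover,
$\|z-T_iz\|^2\le\frac1\gamma\|T_iz-a_i\|^2+\frac1{1-\gamma}\|z-a_i\|^2$.
\end{proof}

The \emph{potential} of the records is
\begin{equation}\label{eq:Psi}
\Psi(u)=\min_{z\in H}\sum_{i=1}^N\Theta\big(V_i(z,u)\big),\qquad
\Theta(s)=s+\frac N{\gamma^2}(s-1)_+^2 .
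\end{equation}
The function $\Theta$ is convex, and $\Theta'\ge1$ is Lipschitz with constant $2N/\gamma^2$. The sum in
\eqref{eq:Psi} is strongly convex and differentiable in $z$, so it has a unique minimizer.

\begin{lemma}[\cite{CH}]\label{lem:EP}
Let $C\subset H$ be nonempty, closed and convex. Suppose that $f:C\times C\to\mathbb R$ satisfies, for all
$x,y,v\in C$:
\begin{itemize}
\item[\rm(A1)] $f(x,x)=0$;
\item[\rm(A2)] $f(x,y)+f(y,x)\le0$;
\item[\rm(A3)] $\limsup_{s\to0^+}f(sv+(1-s)x,y)\le f(x,y)$;
\item[\rm(A4)] $f(x,\cdot)$ is convex and lower semicontinuous.
\end{itemize}
For $r>0$ and $x\in H$ there is a unique $z=T_r^fx\in C$ with $rf(z,y)+\ip{y-z}{z-x}\ge0$ for all $y\in C$.
The mapping $T_r^f$ is nonexpansive, and its fixed point set is
$EP(f)=\{z\in C:f(z,y)\ge0\ \forall y\in C\}$.
\end{lemma}

\section{Convergence analysis}

In this section $H$ has arbitrary dimension.

\begin{theorem}\label{thm:upper}
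Let $T_1,\dots,T_N:H\to H$ be nonexpansive with $F\ne\emptyset$, and let
$R_0=\operatorname{dist}(x_0,F)$, $\eps>0$ and $0<\delta\le1$. Method A has a deterministic implementation,
which does not use $R_0$, that returns an $\eps$-solution $z_\eps$ after at most
\[
(1+\delta)R_0^2/\eps^2+M,\qquad M=\exp\big((2N/\delta)^c\big),
\]
evaluations, where $c$ is an absolute constant. Moreover, $\|z_\eps-x_0\|\le R_0+M\eps$, and for fixed
$\delta$ the points $z_\eps$ converge strongly to $\Pi_Fx_0$ as $\eps\to0$.
\end{theorem}

The proof rests on three lemmas, none of which assumes $F\neq\emptyset$. Put $\gamma=\delta/10$. Replacing
$T_i$ by $y\mapsto s^{-1}T_i(sy)$ and $x_0$ by $x_0/s$ for a suitable $s>0$, we may assume that
\begin{equation}\label{eq:scale}
\eps^2=\frac{1+\gamma}{1-\gamma}.
\end{equation}
The letter $K$ denotes positive numbers that depend only on $N$ and $\gamma$ and are bounded by a power of
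$N/\gamma$ with an absolute exponent. Its value may change at each occurrence. Set
\[
\Psi_*=N\,\Theta(10N^2/\gamma^2)+1,\qquad \beta=N/\gamma .
\]

We first specify a \emph{run} of Method B. Its data are a closed convex set $D$, records with
$\varphi_i\ge0$ on $D$, a point $x\in D$ and an integer $m\ge1$. Let $z$ attain the minimum defining
$\Psi(x)$. If
\begin{equation}\label{eq:stop}
\max_iV_i(z,x)\le1+\gamma,
\end{equation}
then $z$ is an $\eps$-solution by Lemma~\ref{lem:res}, and we stop. Otherwise put
\[
w_i=\frac{\Theta'(V_i(z,x))}{\sum_j\Theta'(V_j(z,x))},\qquad
\nu_i=\Big\lceil\frac{\beta w_i}{1-\gamma}\Big\rceil .
\]
The run consists of $m$ sweeps of \eqref{eq:B}. In each sweep the index $i$ is used $\nu_i$ times, in any
fixed order, with step $\alpha_t=\beta w_i/\nu_i\le1-\gamma$. The steps of one sweep add up to $\beta$, and
those of the run add up to $\mu:=m\beta$. The number of evaluations is at most
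\begin{equation}\label{eq:cost}
m\Big(\frac\beta{1-\gamma}+N\Big)\le(1+3\gamma)\mu .
\end{equation}
Let $D^+$ be the set of points of $D$ that lie in all the cuts of the run.

\begin{lemma}\label{lem:run}
There is $\lambda=\lambda(N,\gamma)\in(0,1)$, with $1/\lambda\le K$, for which the following holds. Suppose
that $\Psi(x)\le\Psi_*$, that \eqref{eq:stop} fails, and that
\begin{equation}\label{eq:thin}
|\varphi_i(u)-\varphi_i(u')|\le\lambda^2\qquad\forall u,u'\in D,\quad i=1,\dots,N.
\end{equation}
Suppose also that some $u_1\in D^+$ satisfies $\|u_1-x\|^2\le\mu$. Then the run yields a continuous affine
function $\ell$ and new records $(a_i^+,\varphi_i^+)$, with potential $\Psi^+$, such that for every
$u\in D^+$:
\begin{itemize}
\item[\rm i)] $\varphi_i^+(u)\ge0$ for all $i$, and $-K\mu\le\ell(u)\le\|u-x\|^2$;
\item[\rm ii)] if $\ell(u)\le\mu$, then $\Psi^+(u)\le\Psi(x)-\gamma\lambda/2$.
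\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda\in(0,1)$ be arbitrary for now. No constant $K$ below depends on $\lambda$ or $m$. Write
$b_i=z-a_i$ and $\tilde u=(1-\gamma)z+\gamma u$. There are four steps.

\smallskip\noindent\textbf{Step 1.} \emph{The data of the run are bounded.}
We have $0\le V_i(z,x)\le\Psi_*$. Hence \eqref{eq:V}, Lemma~\ref{lem:res} and \eqref{eq:thin} give
\begin{equation}\label{eq:apriori}
\|b_i\|\le K,\qquad |\varphi_i|\le K\ \text{ on }\{z\}\cup D\cup\widetilde D,\qquad
\Theta'(V_i(z,x))\le K,\qquad w_i\ge1/K .
\end{equation}
The optimality condition for $z$ is
\begin{equation}\label{eq:stat}
\sum_iw_i\big(2b_i+(1-\gamma)\nabla\varphi_i\big)=0 .
\end{equation}
Together with the bound for $\varphi_i$ on $\widetilde D$, it implies
\begin{equation}\label{eq:center}
\Big|\Big\langle\sum_iw_ib_i,\,v-v'\Big\rangle\Big|\le K\qquad\forall v,v'\in\widetilde D.
\end{equation}

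\smallskip\noindent\textbf{Step 2.} \emph{Construction of $\ell$.}
Put $r_t=y_t-T_{i_t}y_t-b_{i_t}$, and introduce the affine functions
\begin{align*}
\psi_t(v)&=\|y_t-v\|^2-\|T_{i_t}y_t-v\|^2,\\
\Gamma_t(v)&=\|y_t-v\|^2-\|T_{i_t}y_t+b_{i_t}-v\|^2
=\psi_t(v)+2\ip{b_{i_t}}{v-T_{i_t}y_t}-\|b_{i_t}\|^2 .
\end{align*}
By \eqref{eq:B}, \eqref{eq:id} and $1-\alpha_t\ge\gamma$,
\[
\|y_{t+1}-v\|^2\le\|y_t-v\|^2-\alpha_t\big(\Gamma_t(v)+\gamma\|r_t\|^2\big)\qquad\forall v\in\widetilde D.
\]
Let $E_s$ denote the average over the steps $t$ of sweep $s$, with weights $\alpha_t/\beta$. The index $i$
has total weight $w_i$ in it. Let $y^s$ be the first point of sweep $s$, and let $y^{m+1}$ be the final
point of the run. With $\sigma_s=(E_s\|r_t\|^2)^{1/2}$ and $G_s=E_s\Gamma_t+\gamma\sigma_s^2$, we obtain
\begin{equation}\label{eq:sweep}
\beta\,G_s(v)\le\|y^s-v\|^2-\|y^{s+1}-v\|^2\qquad\forall v\in\widetilde D.
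\end{equation}
So $G=\frac1m\sum_sG_s$ satisfies
\begin{equation}\label{eq:G}
\mu\,G(v)\le\|\tilde x-v\|^2\qquad\forall v\in\widetilde D.
\end{equation}

Since $\|y_{t+1}-y_t\|\le\alpha_t\|r_t\|$, we have $\|y_t-y^s\|\le\beta\sigma_s$ within sweep $s$. Thus
\begin{equation}\label{eq:drift}
E_s\|y^s-T_{i_t}y_t\|\le K(1+\sigma_s).
\end{equation}
In the formula for $\Gamma_t$, split $v-T_{i_t}y_t=(v-y^s)+(y^s-T_{i_t}y_t)$. Then \eqref{eq:center} and
\eqref{eq:drift} give
\begin{equation}\label{eq:compare}
G_s(v)\ge E_s\psi_t(v)+\gamma\sigma_s^2-K(1+\sigma_s)\qquad\forall v\in\widetilde D.
\end{equation}
Next, \eqref{eq:record} at the point $y_t\in\widetilde D$ says that
$\psi_t(a_{i_t})\ge-\varphi_{i_t}(y_t)\ge-K$. We also have
$\psi_t(z)=\psi_t(a_{i_t})-2\ip{r_t+b_{i_t}}{b_{i_t}}$, and $\psi_t\ge0$ on $D^+$. Therefore
\begin{equation}\label{eq:lowerpsi}
\psi_t(z)\ge-K(1+\|r_t\|),\qquad \psi_t(\tilde u)\ge-K(1+\|r_t\|)\quad\forall u\in D^+ .
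\end{equation}
Inserting this in \eqref{eq:compare}, we find
\begin{equation}\label{eq:coercive}
G_s(\tilde u)\ge\frac\gamma2\sigma_s^2-K\qquad\forall u\in D^+ .
\end{equation}
Define $\ell(u)=\mu G(\tilde u)/\gamma^2$. Its bounds in i) follow from \eqref{eq:coercive}, \eqref{eq:G}
and $\|\tilde u-\tilde x\|=\gamma\|u-x\|$.

\smallskip\noindent\textbf{Step 3.} \emph{Bounds for the records of the run.}
Since $G(\tilde u_1)\le\gamma^2$, inequality \eqref{eq:coercive} gives
\begin{equation}\label{eq:energy}
\frac1m\sum_s\sigma_s^2\le K .
\end{equation}
By \eqref{eq:sweep} and \eqref{eq:coercive}, $\|y^s-\tilde u_1\|^2\le K\mu$ for every $s$. So the point
$\bar y=\frac1m\sum_{s=1}^my^s\in\widetilde D$ satisfies $\|\bar y-\tilde x\|^2\le K\mu$, and \eqref{eq:G}
yields $G(\bar y)\le K$.

By Lemma~\ref{lem:record},
\[
(\hat a_i,\hat\varphi_i)=\frac1{\mu w_i}\sum_{t:\,i_t=i}\alpha_t\,(T_iy_t,\psi_t)
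\]
is a record of $T_i$, and $\hat\varphi_i\ge0$ on $D^+$. Put $\hat b_i=\bar y-\hat a_i$. The index $i$ has the
same weight in every sweep, so $\hat b_i$ is the corresponding average of the vectors $y^s-T_iy_t$. Hence
$\|\hat b_i\|\le K$, by \eqref{eq:drift}, \eqref{eq:energy} and $w_i\ge1/K$.

From now on, fix $u\in D^+$ with $\ell(u)\le\mu$, that is, $G(\tilde u)\le\gamma^2$. By \eqref{eq:lowerpsi}
and \eqref{eq:energy}, $\hat\varphi_i(z)\ge-K$ and $\hat\varphi_i(\tilde u)\ge-K$. By \eqref{eq:record},
$\hat\varphi_i(\bar y)\ge-\|\hat b_i\|^2\ge-K$. In the other direction, \eqref{eq:compare} gives
$\sum_iw_i\hat\varphi_i(v)\le G(v)+K\le K$ for $v=\tilde u$ and for $v=\bar y$. As $w_i\ge1/K$, we conclude
that for every $i$
\begin{equation}\label{eq:width}
\|\hat b_i\|\le K,\qquad|\hat\varphi_i(\tilde u)|\le K,\qquad|\hat\varphi_i(\bar y)|\le K,\qquad
\hat\varphi_i(z)\ge-K .
\end{equation}

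\smallskip\noindent\textbf{Step 4.} \emph{The potential decreases.}
Define, independently of $u$,
\[
(a_i^+,\varphi_i^+)=(1-\lambda)(a_i,\varphi_i)+\lambda(\hat a_i,\hat\varphi_i),\qquad
z^+=(1-\lambda)z+\lambda\bar y .
\]
Then $\varphi_i^+\ge0$ on $D^+$, which completes i). Let $V_i^+$ be the functions \eqref{eq:V} for the new
records. We have $z^+-a_i^+=b_i+\lambda(\hat b_i-b_i)$ and
$(1-\gamma)z^++\gamma u=\tilde u+\lambda(1-\gamma)(\bar y-z)$. Therefore
\[
\gamma V_i^+(z^+,u)=\gamma V_i(z,u)+\lambda X_i+\lambda^2Y_i,
\]
where
\begin{align*}
X_i&=\hat\varphi_i(\tilde u)-\varphi_i(\tilde u)+(1-\gamma)\big(\varphi_i(\bar y)-\varphi_i(z)\big)
+2\langle b_i,\hat b_i-b_i\rangle,\\
Y_i&=(1-\gamma)\big(\hat\varphi_i(\bar y)-\hat\varphi_i(z)-\varphi_i(\bar y)+\varphi_i(z)\big)
+\|\hat b_i-b_i\|^2 .
\end{align*}
By \eqref{eq:apriori} and \eqref{eq:width}, $|X_i|\le K$ and $Y_i\le K$.

Put $\widehat\Gamma_i(v)=\hat\varphi_i(v)+2\ip{b_i}{v-\hat a_i}-\|b_i\|^2$, so that
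$\sum_iw_i\widehat\Gamma_i=\frac1m\sum_sE_s\Gamma_t\le G$. Using
$\gamma V_i(z,u)=\varphi_i(\tilde u)+\|b_i\|^2$, we can rewrite $X_i$ as
\[
X_i=\widehat\Gamma_i(\tilde u)-\gamma^2V_i(z,u)-(1-\gamma)\big(\varphi_i(z)+\|b_i\|^2\big)
+\ip{2b_i+(1-\gamma)\nabla\varphi_i}{\bar y-\tilde u}.
\]
Here $\varphi_i(z)+\|b_i\|^2\ge0$ by \eqref{eq:record}, and the last term has weighted mean zero by
\eqref{eq:stat}. Write $V_i=V_i(z,x)$. By \eqref{eq:V} and \eqref{eq:thin}, $|V_i(z,u)-V_i|\le\lambda^2$.
Since $G(\tilde u)\le\gamma^2$, it follows that
\[
\sum_iw_iX_i\le\gamma^2\sum_iw_i(1-V_i)+\lambda^2 .
\]
Because \eqref{eq:stop} fails,
\[
\sum_i\Theta'(V_i)(V_i-1)=\sum_i(V_i-1)+\frac{2N}{\gamma^2}\sum_i(V_i-1)_+^2\ge-N+2N\ge1 .
\]
Thus $\sum_i\Theta'(V_i)X_i\le-\gamma^2+K\lambda^2$. As $\Theta$ is increasing and $\Theta'$ is Lipschitz,
\[
\Psi^+(u)\le\sum_i\Theta\Big(V_i+\frac\lambda\gamma X_i+K\lambda^2\Big)\le\Psi(x)-\gamma\lambda+K_0\lambda^2,
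\]
where $K_0\ge1$ is a constant of type $K$. The choice $\lambda=\gamma/(2K_0)$ proves ii).
\end{proof}

With this $\lambda$, set
\[
\Delta=\frac{\gamma\lambda}2,\qquad L=\Big\lceil\frac{\Psi_*-1}\Delta\Big\rceil,\qquad
\iota=\frac\gamma{3L},\qquad\tau_k=1+3\gamma+3k\iota .
\]
Then $L\le K$, $1/\iota\le K$, $L\Delta\le\Psi_*$ and $\tau_L=1+4\gamma<2$. A closed convex set $W$,
equipped with records, has \emph{rank $k$} if $\varphi_1,\dots,\varphi_N\ge0$ and $\Psi\le k\Delta$ on $W$.
Closed convex subsets inherit this property.

\begin{lemma}\label{lem:rec}
There are numbers $M_k=M_k(N,\gamma)\ge1$, with $M_0=1$ and $M_k\le KM_{k-1}$, such that for
$0\le k\le L$ every set $W$ of rank $k$ that lies in a given ball $B[o,\rho]$ can be resolved with at most
$\tau_k\rho^2+M_k$ evaluations.
\end{lemma}

\begin{proof}
An empty set is already resolved. If $W\ne\emptyset$ has rank $0$, then \eqref{eq:stop} holds at any
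$x\in W$, and no evaluation is needed. Let $k\ge1$, assume the assertion for $k-1$, and write
$\tau=\tau_{k-1}$. In both procedures below, $D$ denotes the intersection of $W$ with all the cuts obtained
so far. A procedure ends as soon as $D$ is empty or an $\eps$-solution is found.

\smallskip\noindent\textbf{Step 1.} \emph{If \eqref{eq:thin} holds on $W$, then $(\tau+2\iota)\rho^2+M'$
evaluations suffice, where $1\le M'\le KM_{k-1}$.}

Let $g=M_{k-1}/\iota$. By induction, a set of rank $k-1$ in a ball of radius $\sqrt g$ can be resolved with
at most $(\tau+\iota)g$ evaluations. Choose $m=\lceil2g/(\iota\beta)\rceil$, so that
$2g/\iota\le\mu\le KM_{k-1}$. Put $h(u)=\|u-o\|^2$. The procedure works in phases.

A phase starts with $x=\Pi_Do$. Unless \eqref{eq:stop} holds, we perform a run of Method B on $D$ from $x$,
using the original records of $W$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:pyth}
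h(u)\ge h(x)+\|u-x\|^2\qquad\forall u\in D.
\end{equation}
If $\|u-x\|^2>\mu$ for all $u\in D^+$, the phase ends, and $\min_Dh$ has increased by at least $\mu$.
Otherwise Lemma~\ref{lem:run} applies. Put
\[
h^+=h+(\mu-\ell)_+ .
\]
By part i) of that lemma and \eqref{eq:pyth},
\begin{equation}\label{eq:hplus}
h(x)+\mu\le h^+(u)\le\rho^2+K\mu\qquad\forall u\in D^+ .
\end{equation}
We now repeat the following operation. Let $x'$ minimize $h^+$ on the current set $D\subset D^+$.
\begin{itemize}
\item If $\ell(x')>\mu$, the phase ends. In this case $h^+=h$ near $x'$, so by convexity $x'$ also
minimizes $h$ on $D$. Hence $\min_Dh=\min_Dh^+$.
\item If $\ell(x')\le\mu$, we make a recursive call to resolve
\[
W'=\{u\in D:\ \ell(u)\le\mu,\ h^+(u)\le h^+(x')+g\}.
\]
With the new records, $W'$ has rank $k-1$ by Lemma~\ref{lem:run}. It lies in $B[x',\sqrt g]$ by
Lemma~\ref{lem:growth}.
\end{itemize}

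If a call finds no $\eps$-solution, the updated set $D$ misses $W'$. So $\min_Dh^+$ increases by at least
$g$ between two consecutive calls of the same phase, and it never decreases. For a phase with $j$ calls,
put $e=\mu+(j-1)_+g$. By \eqref{eq:hplus}, every phase is finite and satisfies
\[
e\le\rho^2-h(x)+K\mu .
\]
Also by \eqref{eq:hplus}, a phase that is followed by another one increases $\min_Dh$ by at least $e$.
Since $0\le h\le\rho^2$ on $W$, there are finitely many phases, and their numbers $e$ add up to at most
$\rho^2+K\mu$.

By \eqref{eq:cost}, the number of evaluations in a phase is at most
\[
(\tau+\iota)(\mu+jg)\le(\tau+\iota)e+2g\le(\tau+2\iota)e .
\]
Summing over the phases proves the claim.

\smallskip\noindent\textbf{Step 2.} \emph{Removal of assumption \eqref{eq:thin}.}
Let $g'=M'/\iota$, and now put
\[
h(u)=\|u-o\|^2+\frac{4g'}{\lambda^4}\sum_i\varphi_i(u)^2 .
\]
By \eqref{eq:V} and Lemma~\ref{lem:res}, $0\le\varphi_i\le\Psi\le\Psi_*$ on $W$. So
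$0\le h\le\rho^2+Kg'$ on $W$. Let $x$ minimize $h$ on $D$, and let $W'=\{u\in D:h(u)\le h(x)+g'\}$.
Lemma~\ref{lem:growth} gives
\[
\|u-x\|^2+\frac{4g'}{\lambda^4}\sum_i\big(\varphi_i(u)-\varphi_i(x)\big)^2\le g'\qquad\forall u\in W'.
\]
Thus $W'$ lies in $B[x,\sqrt{g'}]$, satisfies \eqref{eq:thin}, and has rank $k$. By Step 1, we can resolve
it with at most $(\tau+3\iota)g'=\tau_kg'$ evaluations. Unless the procedure ends, $\min_Dh$ has then
increased by at least $g'$, and we repeat the construction. There are at most $\rho^2/g'+K$ repetitions.
Their total cost is at most $\tau_k\rho^2+KM_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:ball}
There is $M_*=M_*(N,\gamma)\le\exp(K)$ such that every ball $B[o,\rho]$ can be resolved with at most
$(1+5\gamma)\rho^2+M_*$ evaluations.
\end{lemma}

\begin{proof}
We construct records of rank $L$. Let $m=\lfloor\gamma\rho^2/N\rfloor+1$ and
\[
y_1=o,\qquad y_{s+1}=\frac1{2N}\sum_i(y_s+T_iy_s),\quad s=1,\dots,m.
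\]
This takes at most $\gamma\rho^2+N$ evaluations. Put $\psi_{i,s}(v)=\|y_s-v\|^2-\|T_iy_s-v\|^2$. Convexity
and \eqref{eq:id} give, for all $v\in H$,
\begin{equation}\label{eq:init}
\|y_{s+1}-v\|^2\le\|y_s-v\|^2-\frac1{4N}\sum_i\big(2\psi_{i,s}(v)+\|y_s-T_iy_s\|^2\big).
\end{equation}
Let $z$, $a_i$ and $\varphi_i$ be the means of $y_s$, $T_iy_s$ and $\psi_{i,s}$ over $1\le s\le m$. Then
$(a_i,\varphi_i)$ is a record of $T_i$. Summing \eqref{eq:init} over $s$, we get
\begin{equation}\label{eq:init2}
\sum_i\big(2\varphi_i(v)+\|z-a_i\|^2\big)\le\frac{4N}m\|o-v\|^2\qquad\forall v\in H.
\end{equation}

Let $W$ be the intersection of the ball with the cuts obtained, and let $u\in W$. Then $\varphi_i(u)\ge0$,
and \eqref{eq:init} gives $\|y_s-u\|\le\rho$ for all $s$. Hence $\tilde u=(1-\gamma)z+\gamma u$ satisfies
$\|\tilde u-o\|\le2\rho$. Averaging \eqref{eq:init2} over $v=u$ and $v=\tilde u$ yields
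\[
\gamma\sum_iV_i(z,u)\le\frac{10N\rho^2}m\le\frac{10N^2}\gamma .
\]
All the $V_i(z,u)$ are nonnegative, so $\Psi(u)\le\Psi_*-1\le L\Delta$. Thus $W$ has rank $L$.
Lemma~\ref{lem:rec} gives the assertion with $M_*=M_L+N\le K^L+N\le\exp(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M_*=M_*(N+1,\gamma)$ and $\rho^2=M_*/\gamma$. In \eqref{eq:A}, we resolve $W_n=B[x_n,\rho]$ by applying
Lemma~\ref{lem:ball} to the $N+1$ mappings $T_1,\dots,T_N,\Pi_{W_n}$. This costs at most
$(1+6\gamma)\rho^2$ evaluations. The cuts that come from $\Pi_{W_n}$ contain $W_n$, and we discard them.
Thus $F\subset C_n$ for all $n$, and $\|x_n-x_0\|\le R_0$.

If the method does not stop at step $n$, then $C_{n+1}\cap W_n=\emptyset$. By Lemma~\ref{lem:growth},
\[
\|x_{n+1}-x_0\|^2\ge\|x_n-x_0\|^2+\|x_{n+1}-x_n\|^2>\|x_n-x_0\|^2+\rho^2 .
\]
So at most $R_0^2/\rho^2+1$ balls are resolved. By \eqref{eq:scale}, the number of evaluations is at most
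\[
(1+6\gamma)(R_0^2+\rho^2)\le\frac{(1+6\gamma)(1+\gamma)}{1-\gamma}\,\frac{R_0^2}{\eps^2}+2\rho^2
\le(1+\delta)\frac{R_0^2}{\eps^2}+2\rho^2 ,
\]
where we used $\gamma=\delta/10\le1/10$.

The output also satisfies $\|z_\eps-\Pi_{W_n}z_\eps\|\le\eps$. Since $\eps\ge1$ in our normalization,
$\|z_\eps-x_0\|\le R_0+(\rho+1)\eps$. Both $2\rho^2$ and $\rho+1$ are at most $M$ for a suitable absolute
constant $c$. The two resulting estimates are invariant under rescaling, so they hold for every $\eps>0$.

Finally, let $\eps_j\to0$. By the demiclosedness principle \cite{BC}, every weak cluster point of the
bounded sequence $\{z_{\eps_j}\}$ belongs to $F$. It also belongs to $B[x_0,R_0]$, so it equals
$\Pi_Fx_0$. Weak convergence and $\limsup_j\|z_{\eps_j}-x_0\|\le\|\Pi_Fx_0-x_0\|$ together imply strong
convergence.
\end{proof}

We now return to the mixed problem of \cite{AH}, in a Hilbert space. For $A:C\to H$, let
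$VI(A,C)=\{z\in C:\ip{Az}{y-z}\ge0\ \forall y\in C\}$.

\begin{corollary}\label{cor:mixed}
On a nonempty closed convex set $C\subset H$, consider $\alpha$-inverse strongly monotone mappings
$A_i:C\to H$, bifunctions $f_k$ satisfying {\rm(A1)--(A4)}, and nonexpansive mappings $U_j:C\to C$, with
$N$ members in all. Suppose that
\[
F=\bigcap_iVI(A_i,C)\cap\bigcap_kEP(f_k)\cap\bigcap_j\operatorname{Fix}U_j\ne\emptyset,
\]
and fix $0<s\le2\alpha$ and $r>0$. Then Theorem~\ref{thm:upper} holds, with this $F$, for the mappings
$\Pi_C(I-sA_i)\Pi_C$, $T_r^{f_k}$ and $U_j\Pi_C$. Each evaluation uses one value of one $A_i$ or $U_j$, or
one regularized equilibrium problem.
\end{corollary}
\begin{proof}
The inequality $\ip{A_ix-A_iy}{x-y}\ge\alpha\|A_ix-A_iy\|^2$ makes $I-sA_i$ nonexpansive on $C$. By the
characterization of $\Pi_C$ and Lemma~\ref{lem:EP}, the listed mappings are nonexpansive on $H$, with fixed
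point sets $VI(A_i,C)$, $EP(f_k)$ and $\operatorname{Fix}U_j$.
\end{proof}

\section{Parallel methods for quasi-nonexpansive mappings}

A mapping $T$ with a fixed point is \emph{quasi-nonexpansive} if $\|Ty-u\|\le\|y-u\|$ for every $y$ and
every fixed point $u$. Such mappings still provide cuts, but Lemma~\ref{lem:record} fails for them. Define
$q_p(\eps)$ in the same way as $n_p(\eps)$, but for families of $N$ continuous quasi-nonexpansive mappings.

\begin{theorem}\label{thm:quasi}
If $H$ is infinite-dimensional, then
\[
\frac Np\Big(\frac{4R^2}{\eps^2}-1\Big)\le q_p(\eps)\le
\Big\lceil\frac Np\Big\rceil\Big(\frac{4R^2}{\eps^2}+1\Big),
\]
and scheme \eqref{eq:AH} achieves the upper bound. In particular, if $p$ divides $N$, this scheme is
asymptotically optimal among deterministic methods, and $q_1(\eps)/q_p(\eps)\to p$ as $\eps\to0$.
\end{theorem}

\begin{proof}
An iteration of \eqref{eq:AH} takes $\lceil N/p\rceil$ rounds. If $x_n$ is not an $\eps$-solution, then
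$\|x_{n+1}-x_n\|>\eps/2$, so $\|x_{n+1}-x_0\|^2>\|x_n-x_0\|^2+\eps^2/4$ by Lemma~\ref{lem:growth}. As
$\|x_n-x_0\|\le R$ for all $n$, the upper bound follows.

For the lower bound it suffices to take $p=1$ and $x_0=0$. Consider a method that makes
$n<N(4R^2/\eps^2-1)$ queries $(i_t,y_t)$, which we may assume distinct. Choose $\eta>\eps$ and
$\vartheta>0$ with $(n/N+1)\eta^2+n\vartheta^2\le4R^2$. Answer query $t$ by $y_t+\eta_te_t$, where $e_t$ is
a unit vector orthogonal to $y_1,\dots,y_t,e_1,\dots,e_{t-1}$. Take $\eta_t=\eta$ if this query completes
the evaluation of all $N$ mappings at $y_t$, and $\eta_t=\vartheta$ otherwise. If some mapping has not been
evaluated at the output $z$, add one such query, with $\eta_t=\eta$. In every case, some residual at $z$
equals $\eta>\eps$.

It remains to realize these answers. The value $\eta$ is used at most $n/N+1$ times, so
$x^*=\frac12\sum_t\eta_te_t$ has norm at most $R$. Also $\|y_t+\eta_te_t-x^*\|=\|y_t-x^*\|>0$. Choose $r>0$
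smaller than all the numbers $\|y_t-x^*\|$ and than half the distance between any two distinct query
points. Define
\[
T_iy=x^*+\sum_{t:\,i_t=i}\Big(1-\frac{\|y-y_t\|}r\Big)_+(y_t+\eta_te_t-x^*).
\]
This continuous mapping gives the prescribed answers and fixes $x^*$. If $i_t=i$ and $0<\|y-y_t\|<r$, then
\[
\|T_iy-x^*\|<\|y_t-x^*\|-\|y-y_t\|\le\|y-x^*\|.
\]
At the centres of these balls, $T_i$ moves the point and preserves its distance from $x^*$. Outside them,
$T_iy=x^*$. So $x^*$ is the only fixed point of $T_i$, and $T_i$ is quasi-nonexpansive.
\end{proof}

\section{A worst-case example}

The following result and Theorem~\ref{thm:upper} together prove Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $H$ be infinite-dimensional, $N\ge2$, $p\ge1$ and $n<R^2/\eps^2-1$. Every deterministic method with $p$
processors and $n$ rounds fails to return an $\eps$-solution for some family of affine nonexpansive
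mappings with $\operatorname{dist}(x_0,F)\le R$. For every measurable randomized method with $p$ processors
and $n$ rounds, there are nonexpansive families with $\operatorname{dist}(x_0,F)\le R$ on which its
probability of success is arbitrarily small.
\end{theorem}

\begin{proof}
Take $x_0=0$, $m=n+1$ and $\xi=R/\sqrt m>\eps$. For orthonormal vectors $e_0,\dots,e_m$, define
\begin{equation}\label{eq:hard}
T_\pm y=\xi e_1+\sum_{l=1}^{m-1}\ip y{e_l}e_{l+1}\pm\big(\ip y{e_m}-\xi\big)e_0 .
\end{equation}
Both mappings are affine and nonexpansive, and they fix the point $\xi(e_1+\dots+e_m)$, of norm $R$. Let
$T_1=T_+$ and $T_2=\dots=T_N=T_-$.

Regard the output $z$ of a deterministic method as a query in round $m$. Fix $e_0$. Once the queries of
round $j$ are known, choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to all queries of rounds
$1,\dots,j$. The answers \eqref{eq:hard} in round $j$ then involve only $e_0,\dots,e_j$, so the construction
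is consistent. Since $\ip z{e_m}=0$, we have $\|T_+z-T_-z\|=2\xi$. Hence one of the residuals at $z$ is at
least $\xi>\eps$.

For a randomized method, choose $\vartheta>0$ with $\xi-m\vartheta>\eps$. Put
$\chi_l(y)=\big(\ip{\Pi_{B[0,R]}y}{e_l}-\vartheta\big)_+$, and replace \eqref{eq:hard} by
\[
T_\pm y=\xi e_1+\sum_{l=1}^{m-1}\chi_l(y)e_{l+1}\pm\big(\chi_m(y)-\xi+m\vartheta\big)e_0 .
\]
These mappings are nonexpansive and fix the point $\sum_{l=1}^m(\xi-(l-1)\vartheta)e_l\in B[0,R]$. Draw
$e_1,\dots,e_m$ as a uniformly random orthonormal system in a fixed subspace of $e_0^\perp$ of dimension
$d>m$.

Run the method with truncated answers, in which $\chi_l$ is replaced by $0$ for $l\ge j$ in round $j$. The
queries of round $j$ then depend only on the random seed and on $e_0,\dots,e_{j-1}$. Given these, each
$e_l$ with $l\ge j$ is uniform on the unit sphere of a space of dimension greater than $d-m$. By
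Chebyshev's inequality, each such query $y$ satisfies $\chi_l(y)\ne0$ with probability at most
$R^2/((d-m)\vartheta^2)$.

Thus, outside an event of probability at most $pm^2R^2/((d-m)\vartheta^2)$, all truncated answers are true
answers and $\chi_m(z)=0$. Some residual at $z$ is then at least $\xi-m\vartheta>\eps$. For some fixed
orthonormal system, the probability of success is therefore at most this bound, which tends to $0$ as
$d\to\infty$.
\end{proof}

\section{Conclusions}

For a fixed number $N\ge2$ of nonexpansive mappings of an infinite-dimensional Hilbert space, an
$\eps$-solution costs $(1+o(1))R^2/\eps^2$ rounds of evaluations in the worst case, whatever the number of
processors. For continuous quasi-nonexpansive mappings and $p$ dividing $N$, the deterministic cost is
$(4+o(1))(N/p)R^2/\eps^2$, and the parallel hybrid scheme \eqref{eq:AH} attains it. We have not determined
the optimal size of the additive term in Theorem~\ref{thm:main}. Nor do we prove an analogue in the Banach
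spaces considered in \cite{AH}.

\end{document}
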